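# Dimension-Free Rates of Convergence of Cutting Plane Methods on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Saha and Vishwanathan [1] showed that cutting plane methods (CPM) for linear Support Vector Machines (SVMs) can need $\Omega(1/\epsilon)$ iterations, for the hinge loss and the $F_1$-score alike. We ask how much of this lower bound remains when the $n$ examples are independent and their margins have bounded density. For the hinge loss only a fraction $1/n^2$ remains, in every dimension. The line search variant of CPM takes $\Theta(\log(1/\epsilon)+1/(n^2\epsilon))$ iterations, and SVM-Perf finds the *exact* optimum in $\Theta(\log n)$ iterations. For the $F_1$-score, in contrast, the lower bound for line search survives in full. The upper bounds rest on a theorem that the number of examples on the margin is bounded independently of both the sample size and the dimension. The same theorem yields an algorithm that converges in $O(\log(1/\epsilon)+1/(n\sqrt\epsilon))$ iterations.

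## 1 Introduction

Given examples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, a linear SVM is trained by minimizing the regularized risk

$$J(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+R_{\rm emp}(\mathbf w),\qquad R_{\rm emp}(\mathbf w):=\frac1n\sum_{i=1}^n[m_i(\mathbf w)]_+,\qquad m_i(\mathbf w):=1-y_i\langle\mathbf w,\mathbf x_i\rangle.\tag{1}$$

Joachims [2] proposed the cutting plane solver SVM-Perf for this problem. Teo et al. [3] generalized it to the Bundle Method for Regularized Risk Minimization (BMRM). They proved that $O(1/\epsilon)$ iterations give an $\epsilon$ accurate solution, and that $O(\log(1/\epsilon))$ suffice for smooth risks. The hinge risk is not smooth, yet the solvers run much faster on it than the first bound predicts.

Zhang et al. [1] proved that the $O(1/\epsilon)$ bound is nevertheless tight. They did so both for (1) and for the multivariate risk of [4],

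$$R_{\rm emp}(\mathbf w)=\max_{\bar{\mathbf y}\in\{-1,1\}^n}\Big[1-F_1(\mathbf y,\bar{\mathbf y})+\frac1n\sum_{i=1}^n\langle\mathbf w,\mathbf x_i\rangle(\bar y_i-y_i)\Big].\tag{2}$$

Their hinge loss constructions have a feature in common: at the optimum $\mathbf w^*$, at least half of the examples lie exactly on the margin. This suggests a question. *How much of the lower bound is left when the examples are too noisy to be lined up in advance?*

The answer is not obvious, because $\mathbf w^*$ is chosen after the noise. It can place as many as $d$ examples in general position on the margin, and $d$ often exceeds $n$. We use two assumptions. The first is that of [1], and we avoid the label A2, which has another meaning there.

- **A1:** $\|\mathbf x_i\|\le R$ for all $i$.
- **A3:** The examples are independent, and there are $\phi\ge1$ and $\nu\in[0,1]$ such that $\Pr(|m_i(\mathbf w)|\le t)\le\nu+\phi t$ for every $i$, every fixed $\mathbf w$ and every $t>0$.

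The examples need not be identically distributed. For instance, take *any* dataset in any dimension, and divide each $\mathbf x_i$ by an independent number uniform on $[1,1+\sigma]$, where $\sigma\le1$. Then **A3** holds with $\nu=0$ and $\phi=4/\sigma$. The parameter $\nu$ allows for discrete data, and $\nu=1$ allows every fixed dataset.

For a failure probability $\delta\in(0,1)$, put

$$\kappa:=1+\frac{\phi R^2}{\lambda},\qquad \rho:=\min\Big\{1,\ \nu+\frac{\kappa+\log(1/\delta)}{n}\Big\}.\tag{3}$$

We show that, with probability $1-\delta$, the radius $R$ in the worst case rate $R^2/(\lambda\epsilon)$ can be replaced by $\rho R$, at the cost of an additive term $\kappa\log(\kappa/\epsilon)$. BMRM needs no modification and no knowledge of $\phi$. We also prove lower bounds which match in $n$ and $\epsilon$. Table 1 summarizes the results.

| Algorithm | Risk | Known bound, **A1** | Upper bound, **A1** and **A3** | Lower bound, **A1** and **A3** |
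|---|---|---|---|---|
| ls-bmrm | hinge | $O(1/\epsilon)$ | $O(\log\frac1\epsilon+\frac1{n^2\epsilon})$ | $\Omega(\log\frac1\epsilon+\frac1{n^2\epsilon})$ |
| qp-bmrm | hinge | $O(1/\epsilon)$ | $O(\log\min\{n,\frac1\epsilon\})$ | $\Omega(\log\min\{n,\frac1\epsilon\})$ |
| ls-bmrm | $F_1$ | $O(1/\epsilon)$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| Nesterov | hinge | $O(1/\sqrt\epsilon)$ | $O(\log\frac1\epsilon+\frac1{n\sqrt\epsilon})$ | not studied |

Table 1: Iteration counts for $\nu=0$, with $\lambda$, $\phi$, $R$ and a small $\delta$ held fixed. No entry depends on $d$.

**Notation:** We write $\mathbf z_i:=y_i\mathbf x_i$, $J^*:=J(\mathbf w^*)$ and $[n]:=\{1,\dots,n\}$. In theorems and proofs, $O(\cdot)$ hides only absolute constants, and $c_0$ is a small positive absolute constant whose value may change. Rescaling $(\mathbf z_i,\mathbf w,\lambda)$ to $(\mathbf z_i/R,R\mathbf w,\lambda/R^2)$ preserves the problem, so all proofs take $R=1$.

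Section 2 recalls BMRM. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 gives the accelerated algorithm, and Section 6 discusses related work and open problems. One longer proof is in Appendix A.

## 2 BMRM

A *cut* at $\mathbf w$ is an affine minorant of $R_{\rm emp}$ that is exact at $\mathbf w$. For any affine minorant $A$, let

$$D(A):=\min_{\mathbf w}\ \frac\lambda2\|\mathbf w\|^2+A(\mathbf w)\ \le\ J^*.$$

BMRM maintains a minorant $A_k$, and its iterate $\mathbf w_k$ is the corresponding minimizer. It takes $A_1$ to be the cut at a starting point $\mathbf w_0$. There are two variants.

- **ls-bmrm** chooses $A_{k+1}$ to maximize $D$ on the segment from $A_k$ to the cut at $\mathbf w_k$.
- **qp-bmrm** chooses $A_{k+1}$ to maximize $D$ on the convex hull of the cuts at $\mathbf w_0,\dots,\mathbf w_k$. Applied to (1), this is SVM-Perf.

These are the line search and fully corrective Frank–Wolfe methods on the dual [5]. Both stop when

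$$\epsilon_k:=\min_{j\le k}J(\mathbf w_j)-D(A_k)$$

is at most $\epsilon$. We also use the gaps $g_k:=J(\mathbf w_k)-D(A_k)$ and $h_k:=J^*-D(A_k)$. They satisfy $h_k\le\epsilon_k\le g_k$, and $h_k$ is nonincreasing. Strong convexity of $J$ and of $\frac\lambda2\|\cdot\|^2+A_k$ gives

$$\frac\lambda2\|\mathbf w_k-\mathbf w^*\|^2\le h_k,\qquad \lambda\|\mathbf w_k-\mathbf w^*\|^2\le g_k.\tag{4}$$

For the hinge loss, the cut at $\mathbf w$ is $\frac1n\sum_ic_im_i(\cdot)$, where $c_i=1$ if $m_i(\mathbf w)>0$ and $c_i=0$ otherwise. Hence $A_k=\frac1n\sum_i\beta_im_i(\cdot)$ for some $\boldsymbol\beta\in[0,1]^n$, and

$$\mathbf w_k=\frac1{\lambda n}\sum_i\beta_i\mathbf z_i,\qquad D(A_k)=\frac1n\sum_i\beta_i-\frac1{2\lambda}\Big\|\frac1n\sum_i\beta_i\mathbf z_i\Big\|^2.\tag{5}$$

Let $\boldsymbol\beta^*$ maximize this dual objective over $[0,1]^n$. Then $\lambda n\mathbf w^*=\sum_i\beta_i^*\mathbf z_i$, and $-\beta_i^*\mathbf z_i$ is a subgradient of $[m_i]_+$ at $\mathbf w^*$.

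## 3 Upper Bounds

### 3.1 Counting the Examples near the Margin

For a fixed $\mathbf w$, assumption **A3** bounds the expected number of examples within $t$ of the margin by $n(\nu+\phi t)$. Our key result is that a bound of the same order holds throughout a ball around the data-dependent point $\mathbf w^*$. When $\nu=0$ it holds down to widths of order $1/n$.

**Theorem 1** *Suppose **A1** and **A3** hold. There is an absolute constant $K\ge1$ such that the following event has probability at least $1-\delta$. For all $t\ge\rho/\phi$ and all $\mathbf w$ with $R^2\|\mathbf w-\mathbf w^*\|^2\le\kappa t^2$,*

$$\#\{i:|m_i(\mathbf w)|\le t\}\le Kn\phi t.$$

*In particular, if $\nu=0$, at most $K(\kappa+\log(1/\delta))$ examples lie on the margin of $\mathbf w^*$.*

The proof is a compression argument in the spirit of [6]. Suppose a set $S$ of $N$ examples is close to the margin. We show that, given $O(N)$ bits of advice, these examples can be revealed one at a time so that they fall close to margins fixed *before* they are revealed. Under **A3** this is very unlikely. The ingredients are the stability of regularized minimizers [7], Maurey's sampling argument [8], and the regret bound for the Widrow–Hoff rule [9].

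**Proof** The claim is trivial if $\rho=1$, so assume $\rho<1$. Let $K_0:=512e^3$. Fix a power of two $N=2^L$ with $K_0n\rho\le N\le n$, and put $t:=N/(K_0n\phi)$. By (3),

$$t\ge\frac1{\lambda n},\qquad \phi t\ge\nu,\qquad N\ge\kappa.$$

Let $E_N$ be the event that some $\mathbf w$ with $\|\mathbf w-\mathbf w^*\|^2\le\kappa t^2$ has $|m_i(\mathbf w)|\le t$ on a set $S$ of size $N$. We show that $\Pr(E_N)\le e^{-N}$.

*Codes.* A code consists of index sets $S_0\subset\dots\subset S_L=S\subseteq[n]$ with $|S_l|=2^l$, together with bits $\chi\in\{0,1\}^S$. There are at most $\binom nN4^N2^N\le(8en/N)^N$ codes. Given a code, define

$$\boldsymbol\xi_l:=\frac N{2^l}\sum_{i\in S_l}\chi_i\mathbf z_i,\qquad \Psi(\boldsymbol\xi):=\operatorname*{argmin}_{\mathbf v}\Big\{\frac\lambda2\|\mathbf v\|^2+\frac1n\sum_{i\notin S}[m_i(\mathbf v)]_+-\frac1n\langle\boldsymbol\xi,\mathbf v\rangle\Big\}.$$

The map $\Psi$ depends only on the examples outside $S$. By strong convexity it is Lipschitz with constant $1/(\lambda n)\le t$. The optimality conditions give $\mathbf w^*=\Psi(\boldsymbol\xi^*)$, where $\boldsymbol\xi^*:=\sum_{i\in S}\beta_i^*\mathbf z_i$.

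Split $S$ into the blocks $B_0:=S_0$ and $B_l:=S_l\setminus S_{l-1}$, of sizes $n_0=1$ and $n_l=2^{l-1}$. Put $\mathbf v_0:=\Psi(\mathbf 0)$ and $\mathbf v_l:=\Psi(\boldsymbol\xi_{l-1})$. Process the blocks in order. In block $B_l$, start from $\mathbf v=\mathbf v_l$, visit the indices in increasing order, and at index $i$ set

$$\tau_i:=m_i(\mathbf v),\qquad \mathbf v\leftarrow\mathbf v+\tau_i\mathbf z_i.$$

With $s_l:=8tN/n_l$, the *cost* of the code is $Z:=\sum_l\sum_{i\in B_l}\tau_i^2/s_l^2$.

*A fixed code rarely has small cost.* The vector $\mathbf v$ that defines $\tau_i$ depends only on the examples outside $S$ and those visited before $i$. Conditionally on these, **A3** gives, for $i\in B_l$,

$$\mathbb E\,e^{-\tau_i^2/s_l^2}=\int_0^\infty\Pr(|\tau_i|\le s_ly)\,2ye^{-y^2}dy\le\nu+\phi s_l\le2\phi s_l.$$

Since $\prod_l(N/n_l)^{n_l}=2^{2N-2}$, Markov's inequality yields

$$\Pr(Z\le N)\le e^N\prod_l(2\phi s_l)^{n_l}\le(64e\phi t)^N.\tag{6}$$

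*On $E_N$ some code has small cost.* Fix the data, and take $\mathbf w$ and $S$ from the definition of $E_N$. Independent bits $\chi_i$ with means $\beta_i^*$ satisfy $\mathbb E\|\boldsymbol\xi_L-\boldsymbol\xi^*\|^2\le N$. So we can fix $\chi$ with $\|\boldsymbol\xi_L-\boldsymbol\xi^*\|\le N2^{-L/2}$.

Given $S_{l+1}$, split it into pairs, and form $S_l$ by keeping a random member of each pair. Then $\boldsymbol\xi_l-\boldsymbol\xi_{l+1}$ is $N2^{-l-1}$ times a sum of $2^l$ independently signed vectors of norm at most 2. Some choice therefore has $\|\boldsymbol\xi_l-\boldsymbol\xi_{l+1}\|\le N2^{-l/2}$. Summing over levels gives $\|\boldsymbol\xi_l-\boldsymbol\xi^*\|\le4N2^{-l/2}$.

We also have $\|\boldsymbol\xi^*\|\le N$ and $\|\mathbf w-\mathbf w^*\|\le t\sqrt N$. Hence, for all $l\ge0$,

$$\|\mathbf v_l-\mathbf w\|\le5tN/\sqrt{n_l}.$$

At each update $\langle\mathbf w-\mathbf v,\mathbf z_i\rangle=\tau_i-m_i(\mathbf w)$, so

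$$\|\mathbf w-\mathbf v-\tau_i\mathbf z_i\|^2-\|\mathbf w-\mathbf v\|^2\le-\tau_i^2+2\tau_im_i(\mathbf w)\le-\tfrac12\tau_i^2+2t^2.$$

Summing over a block gives

$$\sum_{i\in B_l}\tau_i^2\le50t^2N^2/n_l+4n_lt^2\le n_ls_l^2.$$

Thus $Z\le N$.

*Union bound.* By (6) and the count of codes, $\Pr(E_N)\le(512e^2n\phi t/N)^N=e^{-N}$. Every admissible $N$ is at least $1+\log(1/\delta)$, so these probabilities sum to at most $\delta$.

Suppose no $E_N$ occurs. Given any $t\ge\rho/\phi$, let $N$ be the least power of two with $N\ge K_0n\phi t$. The count in the theorem is then less than $N$, trivially so if $N>n$. This proves the claim with $K=2K_0$. ■

### 3.2 Upper Bounds for Both Variants of BMRM

**Theorem 2** *On the event of Theorem 1, for every $\mathbf w_0$ and every $\epsilon\in(0,\frac12]$, both ls-bmrm and qp-bmrm applied to (1) reach $\epsilon_k\le\epsilon$ after*

$$O\Big(\kappa\log\frac\kappa\epsilon+\frac{\rho^2R^2}{\lambda\epsilon}\Big)$$

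*iterations.*

The passage from a margin condition to fast convergence follows an idea from the analysis of conditional gradient methods in bang-bang control [10, 11].

**Proof** Let $\boldsymbol\beta$ represent $A_k$, and let $\mathbf c$ represent the cut at $\mathbf w_k$. Each product $(c_i-\beta_i)m_i(\mathbf w_k)$ is nonnegative, so

$$g_k=\frac1n\sum_i|c_i-\beta_i|\,|m_i(\mathbf w_k)|.$$

Put $t:=\max\{\rho,\sqrt{\phi g_k}\}/\phi$. By (4), $\|\mathbf w_k-\mathbf w^*\|^2\le g_k/\lambda\le\kappa t^2$, so Theorem 1 applies at $\mathbf w_k$. Separating the examples with $|m_i(\mathbf w_k)|\le t$ from the others, we get

$$p:=\frac1n\sum_i|c_i-\beta_i|\le K\phi t+\frac{g_k}t\le(K+1)\max\{\rho,\sqrt{\phi g_k}\}.$$

By (5), a step of length $\gamma\in[0,1]$ from $\boldsymbol\beta$ toward $\mathbf c$ raises $D$ by at least $\gamma g_k-\gamma^2p^2/(2\lambda)$. Both variants do at least as well as the best such step. With $C:=2(K+1)^2$,

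$$h_k-h_{k+1}\ge\frac12\min\Big\{g_k,\frac{\lambda g_k^2}{p^2}\Big\}\ge\frac1C\min\Big\{\frac{g_k}\kappa,\frac{\lambda g_k^2}{\rho^2}\Big\}.$$

Let $H_k:=h_k+\epsilon$. While $\epsilon_k>\epsilon$ we have $H_k\le2g_k$, so each step satisfies

$$H_{k+1}\le\Big(1-\frac1{2C\kappa}\Big)H_k\qquad\text{or}\qquad\frac1{H_{k+1}}-\frac1{H_k}\ge\frac\lambda{4C\rho^2}.$$

The sequence $H_k$ is nonincreasing and at least $\epsilon$. Moreover $h_1\le1+1/(2\lambda)\le\kappa$. So there are at most $2C\kappa\log(1+\kappa/\epsilon)$ steps of the first kind and at most $4C\rho^2/(\lambda\epsilon)$ of the second. ■

Suppose $\nu=0$. The standard bound on the estimation error of (1) has order $R^2/(\lambda n)$ [12]. At that accuracy the second term in Theorem 2 is at most $\kappa+\log(1/\delta)$. Thus, for all $n$, $d$ and $\lambda$, linear convergence lasts at least until this statistical accuracy is reached. For fixed $\delta$ it lasts until $\epsilon\approx\kappa R^2/(\lambda n^2)$.

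### 3.3 Exact Solutions

**Theorem 3** *Let $\nu=0$. On the event of Theorem 1:*

*(a) After $O(\kappa\log(n\phi)+\kappa^2)$ iterations of either variant, $\mathbf w^*$ can be found by solving one box constrained quadratic program in at most $K(\kappa+\log(1/\delta))$ variables.*

*(b) Unmodified qp-bmrm reaches $\mathbf w_k=\mathbf w^*$ and $\epsilon_k=0$ after $O(\kappa\log(n\phi))+2^{O(\kappa+\log(1/\delta))}$ iterations.*

**Proof** Put $t:=\rho/\phi$ and $\epsilon:=\frac12\min\{1,\lambda t^2\}$. Then $1/\epsilon\le2\kappa\phi n^2$ and $\rho^2/(\lambda\epsilon)\le2\kappa^2$. By Theorem 2, $\epsilon_{k_0}\le\epsilon$ for some $k_0=O(\kappa\log(n\phi)+\kappa^2)$. By (4), $\|\mathbf w_k-\mathbf w^*\|\le t$ for all $k\ge k_0$.

For (a) we use a safe screening test, as in [13]. If $|m_i(\mathbf w_{k_0})|>t$, then $m_i(\mathbf w^*)$ has the same strict sign, which determines $\beta_i^*$. By Theorem 1 at most $Kn\rho$ coordinates remain, and we maximize (5) over these.

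For (b), the cuts at the points $\mathbf w_k$ with $k\ge k_0$ agree on every example with $|m_i(\mathbf w^*)|>t$. So at most $2^{Kn\rho}$ of them are distinct. When a cut repeats, $A_k$ already maximizes $D$ over a convex set containing that cut. The derivative of $D$ toward the cut is $g_k$, so $g_k=0$. ■

## 4 Constructing Lower Bounds

All our examples are one dimensional. Write $u:=w-w^*$ and

$$J(w)-J^*=\lambda\big(u^2/2+F(u)\big),$$

where $F\ge0$ is convex and $F(0)=0$. A minorant of $R_{\rm emp}$ corresponds to a minorant $u\mapsto-vu-e$ of $F$, which we denote by the pair $(v,e)$. It has $e\ge0$, its iterate is $u=v$, and its dual gap is $\lambda(e+v^2/2)$.

The *state* $A_k$ of BMRM is therefore a pair $(u_k,e_k)$. Each step minimizes $e+u^2/2$ over a segment or a convex hull of such pairs.

### 4.1 Zigzagging of ls-bmrm

The following lemma is a closed form of the zigzag analyzed in [1], a phenomenon that goes back to [14]. Suppose $F(u)=\max\{au,-bu\}$ on $[-\ell,\ell]$, with $a,b>0$. The cuts just right and just left of $0$ are then $(-a,0)$ and $(b,0)$.

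On the line through a state $(u,e)$ with $u\le0$ and the cut $(b,0)$, the minimizer of $e+u^2/2$ is

$$u'=\frac e{b+|u|},\qquad e'=|u'|(b-|u'|).\tag{7}$$

It lies on the segment if $|u'|\le b$. For $u\ge0$ and the cut $(-a,0)$, replace $b$ by $a$ and reverse the sign of $u'$.

Put $q:=a|u|$ if $u<0$, and $q:=bu$ if $u>0$. Call a state *zigzagging* if

$$e=q-u^2\qquad\text{and}\qquad0<q<\min\{a^2,b^2,a\ell,b\ell\}.$$

**Lemma 4** *If a state of ls-bmrm is zigzagging, so are all later states. Their signs alternate, and*

$$\frac1{q_{k+1}}-\frac1{q_k}=\frac{a+b}{b(a^2-q_k)}\ \text{ if }u_k<0,\qquad \frac1{q_{k+1}}-\frac1{q_k}=\frac{a+b}{a(b^2-q_k)}\ \text{ if }u_k>0.\tag{8}$$

*Hence $kq_k\to2a^2b^2/(a+b)^2$. These states satisfy $h_k\ge\lambda q_k/2$ and $J(w_k)-J^*\ge\lambda q_k\min\{a/b,b/a\}$.*

**Proof** By symmetry let $u_k=-s<0$, so that $s<\min\{a,\ell\}$. The cut is $(b,0)$, and (7) gives

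$$q_{k+1}=bu'=q_k\,\frac{1-s/a}{1+s/b}\in(0,q_k).$$

So $u'<b$, the new state is zigzagging, and (8) follows. Then $q_k\to0$, and the sum of two consecutive increments in (8) tends to $(a+b)^2/(a^2b^2)$. Finally, $h_k=\lambda(as-s^2/2)$ and $J(w_k)-J^*=\lambda(bs+s^2/2)$. ■

The four-point example of [1] has $\lambda=\frac1{16}$ and $w_0=0$, with half of the $z_i$ equal to $1$ and half equal to $\frac12$. Here $w^*=2$, $a=b=2$ and $\ell=1$. The iterates are $12,\frac43,\frac73,\frac{37}{21},\dots$, and they zigzag from $k=2$, with $q_2=\frac43$.

As an aside, this gives $k(J(w_k)-J^*)\to\frac18$. The constant $\frac14$ stated in [1, Theorem 2] arises because recursion (12) there omits one of two line search factors. The $1/k$ rate is unaffected.

### 4.2 Lower Bounds for the Hinge Loss

Let $M:=\lfloor n/500\rfloor$ and $z_i:=1/T_i$. The $T_i$ are independent, uniform on $[1,2]$ for $i\le M$ and uniform on $[3,4]$ for $i>M$. Since $|m_i(w)|\le t$ implies $|T_i-w|\le4t$, the assumptions hold with $R=1$, $\nu=0$ and $\phi=8$.

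**Theorem 5** *For every sufficiently large $n$ there is a deterministic $\lambda\in[\frac18,\frac13]$ such that, with probability at least $c_0$, the following both hold from $w_0=0$.*

*(a) Both variants have $\epsilon_k\ge c_0^{\,k}$ for $1\le k\le c_0\log n$.*

*(b) ls-bmrm has $\epsilon_k\ge c_0/(n^2k)$ for all $k\ge1$.*

The proof is in Appendix A. Part (a) gives the $\Omega(\log\min\{n,1/\epsilon\})$ bound, and part (b) gives $\Omega(1/(n^2\epsilon))$. The latter dominates $\log(1/\epsilon)$ once $\epsilon<n^{-3}$. This proves the first two rows of Table 1. One sample serves for all small $\epsilon$, so these are strong lower bounds in the sense of [1].

The coefficient $\kappa$ in Theorem 2 is also necessary for ls-bmrm, up to a logarithm. Take $n$ even, $\lambda=\frac1{16}$ and $z_i=1/T_i$. Let half of the $T_i$ be uniform on $[1,1+\sigma]$ and half on $[2,2+\sigma]$. Then $\nu=0$ and $\phi=6/\sigma$ are valid, so $\kappa=\Theta(1/\sigma)$.

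**Theorem 6** *For all sufficiently small $\sigma$, every even $n$ and every such sample, ls-bmrm from $w_0=0$ has $\epsilon_k\ge c_0/k$ for $1\le k\le c_0\kappa$.*

**Proof** Replace each $z_i$ by the mean of its half. By Jensen's inequality the resulting objective $\bar J$ satisfies $\bar J\le J$. The two problems have the same cuts outside the intervals $[1,1+\sigma]$ and $[2,2+\sigma]$.

As $\sigma\to0$, the parameters of $\bar J$ tend to those of the four-point example, uniformly over samples. Its minimizer lies in $[2,2+\sigma]$. By Lemma 4, its run has $c_0/k\le|u_k|\le\frac34$ for $k\ge2$, and dual gap at least $c_0/k$ for $k\ge1$. This run avoids both intervals for $\Omega(1/\sigma)$ steps, and so coincides with the run on $J$ for that long. Since $J^*\ge\min\bar J$, the claim follows. ■

### 4.3 Lower Bounds for the $F_1$-score

Take $n/2$ positive and $n/2$ negative examples with arbitrary $z_i\in[\frac12,1]$. Use the risk (2) with $\lambda=\frac1{16}$. If the $z_i$ are independent and uniform, **A3** holds with $\nu=0$ and $\phi=8$.

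**Theorem 7** *For every such dataset, ls-bmrm from $w_0=-1$ has $J(w_k)-J^*\ge\frac1{960k}$ for all $k\ge1$.*

**Proof** Let $\mu_+$ and $\mu_-$ be the class means of the $z_i$. Suppose $\bar{\mathbf y}$ flips fractions $f_+$ and $f_-$ of the two classes. Let $s_\pm$ be $2/n$ times the sum of the flipped $z_i$ in each class. The bracket in (2) equals $\Delta-w(s_++s_-)$, where

$$\Delta=\frac{f_++f_-}{2-f_++f_-}\in[0,1].$$

From $s_+\ge f_+/2$ and $\mu_+-s_+\le1-f_+$ we get $s_+/\mu_+\ge f_+/(2-f_+)$. Also $s_-/\mu_+\ge f_-/2$ and $\partial\Delta/\partial f_-\le\frac12$. Hence $s_++s_-\ge\mu_+\Delta$, and

$$R_{\rm emp}(w)=[1-\mu_+w]_+\ \text{ for }w\ge0,\qquad R_{\rm emp}(w)=1-(\mu_++\mu_-)w\ \text{ for }w\le0.$$

The three linear pieces are attained by flipping nothing, all positives, and everything.

Thus $w^*=a=\ell=1/\mu_+\in[1,2]$ and $b=16\mu_+-1/\mu_+\in[6,15]$. The first iterate is $w_1=16(\mu_++\mu_-)\ge16$, where the claim is clear. The second is $w_2=1/(\mu_++\mu_-)$. By (7) this state is zigzagging, with $q_2\in[a^2/3,2a^2/3]$. Each increment in (8) is then at most 4, so $q_k\ge1/(4k)$. Lemma 4 gives $J(w_k)-J^*\ge\frac1{16}\cdot\frac1{4k}\cdot\frac1{15}$. ■

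So the two risks, which are equally hard in [1], behave differently on the same random data. Noise spreads a kink of the hinge risk into many kinks of size $O(1/n)$. The $F_1$ risk flips a whole class at once, and its kink keeps its size.

## 5 A Faster Algorithm for Training Linear SVMs on Random Data

Zhang et al. [1] use Nesterov's techniques to solve (1) in $O(nd/\sqrt\epsilon)$ time. Theorem 1 improves this rate too, because smoothing affects only the examples near the margin.

We use the following result [15, Theorem 2]. Suppose $f$ is convex with $\Gamma$-Lipschitz gradient on a ball $Q$ of radius $r$. Then $k$ gradient evaluations in $Q$ yield a point of $Q$ whose value is within $2\Gamma r^2/k^2$ of $\min_Qf$.

**Theorem 8** *There is an algorithm which, given $\phi$ and $\rho$, has the following guarantee on the event of Theorem 1. For $\epsilon\in(0,\frac12]$ it finds $\mathbf w$ with $J(\mathbf w)-J^*\le\epsilon$ in*

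$$O\Big(\sqrt\kappa\log\frac1\epsilon+\frac{\rho R}{\sqrt{\lambda\epsilon}}\Big)$$

*iterations, each of cost $O(nd)$.*

**Proof** We halve an error bound $\bar\epsilon$ in stages, starting from $\bar{\mathbf w}=\mathbf 0$ and $\bar\epsilon=1$. Suppose $J(\bar{\mathbf w})-J^*\le\bar\epsilon$. The ball $Q$ of radius $r=\sqrt{2\bar\epsilon/\lambda}$ around $\bar{\mathbf w}$ contains $\mathbf w^*$. Put

$$t:=\max\{\rho,\sqrt{8\phi\bar\epsilon}\}/\phi,\qquad p:=K\phi t,\qquad\mu:=\bar\epsilon/p\le t.$$

Since $4r^2\le\kappa t^2$, at every point of $Q$ at most $pn$ examples have $|m_i|\le\mu$.

Define $J_\mu$ by replacing $[m]_+$ with $(m+\mu)^2/(4\mu)$ when $|m|\le\mu$. On $Q$ we have

$$J\le J_\mu\le J+p\mu/4=J+\bar\epsilon/4,$$

and $\nabla J_\mu$ is Lipschitz there with constant $\Gamma=\lambda+p/(2\mu)$. We can therefore minimize $J_\mu$ over $Q$ to accuracy $\bar\epsilon/4$ in

$$\big\lceil4\sqrt{\Gamma/\lambda}\,\big\rceil=O\big(\sqrt\kappa+\rho/\sqrt{\lambda\bar\epsilon}\big)$$

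iterations. The resulting point has $J-J^*\le\bar\epsilon/2$. Summing over the stages proves the theorem. ■

When $\nu=0$, the coefficient of $1/\sqrt\epsilon$ in the total running time no longer grows with $n$.

## 6 Outlook and Conclusion

The counterexamples of [1] are compatible with fast convergence on typical data. For the hinge loss with noisy margins, the $1/\epsilon$ behavior of ls-bmrm persists but carries a factor $n^{-2}$, and qp-bmrm terminates after $O(\log n)$ iterations. For the $F_1$-score, noise need not help ls-bmrm at all.

Linear rates for fully corrective Frank–Wolfe on polytopes are known [16], and so are linear rates for other methods on the SVM dual [17, 18]. Their constants depend on geometric or spectral condition measures of the instance. For example, the cube $[0,1]^n$ contributes a factor $n^2$ to the iteration bound of [16]. The coefficient $\kappa$ in Theorem 2 involves neither $n$ nor $d$.

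Linear convergence up to statistical accuracy was established for smooth losses in [19], and for subgradient methods in robust regression in [20], under assumptions on the design and with dimension-dependent accuracy. Portnoy and Koenker [21] exploited the scarcity of small residuals to speed up quantile regression in low dimension. Foster et al. [22] proved dimension-free uniform convergence of nonsmooth gradients under a margin condition. Comparing an empirical gradient with its mean, however, incurs an error of order $n^{-1/2}$ even at a single point. Theorem 1 works around the empirical optimum and reaches the scale $1/n$, which the sharp rates require.

Some questions remain. We do not know whether the additive term in Theorem 3(b) can be made polynomial in $\kappa$, or whether the factor $\kappa^2$ inside $\rho^2$ is necessary in Theorem 2. We have not optimized the constant $K$. Finally, **A3** concerns every $\mathbf w$, so for small $\nu$ it excludes an exactly constant feature. A version of Theorem 1 that assumes anti-concentration only near $\mathbf w^*$ would remove this restriction.

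## Supplementary Material

## A Proof of Theorem 5

We first find a favorable arrangement of the kinks near $w^*$. We then follow the algorithm far from $w^*$, which gives (a), and close to $w^*$, which gives (b).

**The arrangement.** Let $\ell:=1/(400n)$ and $\Lambda:=1/(4M)\ge125/n$. Call $j\le M$ *good* if:

1. $T_j\in[\frac54,\frac74]$;
2. there are $j_+,j_-\le M$ with $T_{j_+}-T_j\in[\ell,2\ell]$ and $T_j-T_{j_-}\in[\ell,2\ell]$;
3. for every $s>0$, at most $4Ms$ of the other $M-3$ points $T_i$, $i\le M$, lie within $s$ of $T_j$.

By condition 3, none of these other points is closer to $T_j$ than $\Lambda$. So $j_+$ and $j_-$ are unique.

Daniels [23] showed that the empirical distribution function of an i.i.d. sample from a continuous distribution function $G$ stays at or below $2G$ everywhere with probability $\frac12$. Apply this to the distances $|T_i-T_j|$, for which $G(s)\le2s$. A fixed triple $(j,j_+,j_-)$ then meets all three conditions with probability at least $\ell^2/4$. The expected number of good indices is thus at least $M(M-1)(M-2)\ell^2/4\ge c_0n$.

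For a good $j$ and $\theta\in[\frac13,\frac23]$, consider

$$\lambda=\frac1{nT_j}\Big(\sum_{i:\,T_i>T_j}\frac1{T_i}+\frac\theta{T_j}\Big)\in\Big[\frac18,\frac13\Big].$$

For this $\lambda$ we have $w^*=T_j$, and the one-sided slopes of $F$ at $0$ are given by $a=\theta/(\lambda nT_j)$ and $b=(1-\theta)/(\lambda nT_j)$. As $\theta$ varies, $\lambda$ covers an interval of length at least $1/(12n)$. Different $j$ give disjoint intervals, because $\lambda$ determines $w^*$. By Fubini's theorem, some deterministic $\lambda\in[\frac18,\frac13]$ lies in one of these intervals with probability at least $c_0$. Fix that $\lambda$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ every open subinterval of $[1,2]$ of length $s\ge n^{-1/3}$ contains at least $Ms/2$ points. We work on the intersection of the two events.

**The cuts.** For $i\le M$, the slope of $F$ jumps at $w=T_i$ by $1/(\lambda nT_i)\in[\frac3{2n},\frac8n]$. Hence $a,b\in[\frac1{2n},\frac8n]$, and also $a/b\in[\frac12,2]$.

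Let $(v,e)$ be the cut at $u$. Then $|v|$ equals $a$ or $b$, plus the jumps at the other kinks crossed between $0$ and $u$. The value $e$ is the sum of those other jumps, each multiplied by its distance from $w^*$. In particular every cut has $|v|\ge\frac1{2n}$. By condition 3, $|v|\le\frac8n(2+4M|u|)$ when $|u|\le1$. We obtain

$$|v|\le|u|/4\quad\text{if }\Lambda\le|u|\le1,\qquad\quad|v|\ge|u|/1000\quad\text{if }n^{-1/3}\le|u|\le\tfrac14.\tag{9}$$

If $|u|<\Lambda$, at most one other kink is crossed, so

$$|v|\le16/n<\Lambda,\qquad e\le16\ell/n.\tag{10}$$

The same counts show that the first cut gives $\frac1{4000}\le u_1\le8M/n<\frac14$.

**Proof of (a).** We claim that both variants move all the way to the new cut as long as $|u_k|\ge\Lambda$. Assume inductively that the cuts found so far are the states $(u_i,e_i)$, $i\le k$, and that $|u_1|\ge\dots\ge|u_k|\ge\Lambda$.

The cut $(v,e)$ at a point $u$ satisfies $F(u)+e=|v||u|$. By (9), both $F(u)$ and $e$ are at most $u^2/4$ when $\Lambda\le|u|\le1$. Evaluating the minorant $(u_i,e_i)$ at $-2u_i$ therefore gives $e_i\ge u_i^2$. For the new cut $(v,e)$ at $u_k$ and every $i\le k$,

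$$(e_i-e)+v(u_i-v)\ge u_i^2\Big(1-\frac14-\frac14-\frac1{16}\Big)>0.$$

The left side is the derivative of $e+u^2/2$ at the new cut in the direction of the $i$-th cut. So the new cut is the unique minimizer over the convex hull of all cuts, and $|u_{k+1}|\le|u_k|/4$. This completes the induction.

By (9), $|u_k|\ge1000^{-k}/4$ for $k\le c_0\log n$. Since $\epsilon_k\ge\lambda u_k^2/2$, part (a) follows.

**Proof of (b).** Let $k_1$ be the first index with $|u_{k_1}|<\Lambda$. The states up to $k_1$ are cuts. By (10) and convexity, $|u_k|<\Lambda$ for all $k\ge k_1$.

Call $(-a,0)$ and $(b,0)$ the *central* cuts. They are taken only at points with $|u|\le2\ell$. Every other cut crosses $T_{j_+}$ or $T_{j_-}$, and so has $e\ge\ell/n$.

If $e_k\ge\ell/(4n)$ for all $k$, then (b) is immediate. Otherwise let $k_3$ be the first index with $e_{k_3}<\ell/(4n)$. The step into $k_3$ must use a central cut. Let $k_2<k_3$ be the first index at which the cut taken is central.

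Since $|u_{k_2}|\le2\ell<\frac1{2n}$, the state at $k_2$ is not a cut. So $k_2>k_1$. This state also differs from its predecessor, by minimality of $k_2$. It is therefore interior to the segment toward the previous cut $(v,e)$, which satisfies (10). Stationarity of the line search gives

$$e_{k_2}=e+u_{k_2}(v-u_{k_2})\le48\ell/n.$$

As $e_k+u_k^2/2$ is nonincreasing, $e_k\le49\ell/n$ for all $k\ge k_2$.

Now consider the step into $k_3$. Say it uses $(-a,0)$, the other case being symmetric. By (7), $|u_{k_3}|\le98\ell\le a/2$, so the step is interior and

$$e_{k_3}=e_{k_3-1}\,\frac{a-|u_{k_3}|}{a+|u_{k_3-1}|}\ge\frac{e_{k_3-1}}3\ge\frac\ell{12n}.$$

Moreover $q_{k_3}=a|u_{k_3}|\in[e_{k_3},2e_{k_3}]$. Hence

$$\frac\ell{12n}\le q_{k_3}<\frac\ell{2n}\le\ell\min\{a,b\}\le\tfrac12\min\{a,b\}^2.$$

So the state at $k_3$ is zigzagging, and each later increment in (8) is at most $24n^2$. This gives $1/q_k\le4800n^2+24n^2k$ for $k\ge k_3$, and Lemma 4 yields $h_k\ge c_0/(n^2k)$. For $k<k_3$ we have $h_k\ge\lambda\ell/(4n)\ge c_0/n^2$. Since $\epsilon_k\ge h_k$, part (b) follows. ■
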